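\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lab}{\operatorname{lab}}

\begin{document}
\title{Multi-Round Codes and a Converse for Rewritable Storage Channels with Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rewritable channels with an output density and a hidden state, under a limit $\kappa$ on the average number of writes per cell. The write controller may use what it has read anywhere in the array. Venkataramanan, Tatikonda, Lastras-Monta\~no and Franceschini bounded the capacity from below using a two-phase code, which first probes the cells and then programs them separately. We replace the term $\ln\lfloor k\rfloor$ that $k$ programming writes contribute to their bound by an explicit function that is larger for every $k>1$. For compact input alphabets, under continuity and integrability conditions, we show that the capacity exceeds $\ln\kappa+\E\ln\Gamma(S)$ by at most $1$ nat, and by at least $1-\gamma-o(1)$ nats as $\kappa\to\infty$. Here $\Gamma(s)$ is the integral of the upper envelope of the output densities in state $s$, and $\gamma$ is Euler's constant. Under the same conditions we characterize the best rate of two-phase codes up to $o(1)$. The new codes asymptotically exceed it by at least $1-\gamma$ nats, or about $0.61$ bit, per cell.
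\end{abstract}

\section{Introduction}\label{sec:intro}
Programming a cell of a nonvolatile memory is a noisy operation. The controller can read the result and try again, and each further attempt buys precision at the price of time and wear. The rewritable channel of \cite{LFMS08} is a model of this exchange. Venkataramanan, Tatikonda, Lastras-Monta\~no and Franceschini \cite{VTLF} added a hidden state to the model to account for differences between cells.

An array has $n$ cells with i.i.d.\ states $S_1,\ldots,S_n\sim P_S$. The states never change, and neither the controller nor the decoder is told them. Applying a stimulus $x\in\mc X$ to a cell in state $s$ replaces its content by a fresh real-valued sample with density $w(y|x,s)$. The controller reads this sample exactly. The two examples in \cite{VTLF} have the form
\be Y=X+W+S. \label{eq:add}\ee
\begin{enumerate}
\item \emph{Uniform noise}: $X\in[0,1]$, $W$ is uniform on $[-a/2,a/2]$, and $S$ is uniform on $[0,B]$.
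\item \emph{Gaussian noise}: $W\sim\mc N(0,\sigma^2)$ and $S$ is Gaussian. We use the peak constraint $|X|\le A$. Average power constraints are not treated here.
\end{enumerate}

A code of rate $R$ stores a message $M$ that is uniform on $\lceil e^{nR}\rceil$ values. It has two parts.
\begin{itemize}
\item A controller, which at each step either halts or chooses a cell and a stimulus. It may use $M$, private randomness and all outputs read so far. It writes cell $i$ a total of $\tau_i\ge1$ times and leaves the value $Y_i$ there.
\item A decoder, which estimates $M$ from $(Y_1,\ldots,Y_n)$ alone.
\end{itemize}
The rate $R$ is achievable at cost $\kappa$ if there are codes with error probability tending to zero and $\limsup_n\frac1n\sum_i\E\tau_i\le\kappa$.\footnote{For $\kappa>1$, a vanishing excess over $\kappa$ can be removed by appending $o(n)$ cells that are written once.} The capacity $C(\kappa)$ is the supremum of these rates. The set of achievable pairs $(\kappa,R)$ is closed, by a diagonal argument, and convex, by splitting the array.

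We call a code \emph{two-phase} if, after an arbitrary first phase, the controller assigns a strategy to each cell, and these strategies then run separately. Each of them writes at least once and reads only its own cell. The assignment may depend on $M$ and on the whole first phase. Let $C_2(\kappa)\le C(\kappa)$ be the capacity of this class. \emph{Cell-by-cell} codes are those with an empty first phase.

The capacity results for channels without state in \cite{LFMS08,LMF10,LFMS13} concern cell-by-cell codes. That work introduced superposition coding for rewriting, which gains $\ln k$ nats when the cost is multiplied by $k$, and it gave an upper bound of the form $\ln\kappa$ plus a constant. A cap on the number of writes per cell is studied in \cite{BL10,Weissman}. Weissman \cite{Weissman} lets the encoder read the whole array before a single round of rewriting; see \cite{KOS12} for a multi-stage variant.

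For a hidden state, the best general result we know is \cite[Theorem 1]{VTLF}. It uses $l$ writes to form an estimate $\hat S$ of the state, and then combines Gelfand--Pinsker coding \cite{GP80} with superposition to obtain
\be C(\kappa)\ge I(U;Y)-I(U;\hat S)+\ln\lfloor\kappa-l\rfloor. \label{eq:old}\ee
Here $U$ is drawn given $\hat S$, and $Y$ is the output for a stimulus $f(U,\hat S)$. One optimizes these choices and takes the concave envelope in $\kappa$. This code is two-phase. It is not cell-by-cell, because its codeword depends on the estimates of all the cells, and this is why we define $C(\kappa)$ as above. An upper bound and a better lower bound were both left open in \cite{VTLF}.

This paper makes three contributions.
\begin{enumerate}
\item Theorem \ref{thm:lb} improves \eqref{eq:old} for every channel with an output density. In particular, $\ln\lfloor k\rfloor$ is replaced by a function $\Psi(k)$ that exceeds $\ln k$ for all $k>1$. The code shrinks the target region of every cell over many rounds, and consults the whole array in each round.
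\item Theorem \ref{thm:cap} gives an upper bound for all codes, under the regularity conditions of Section \ref{sec:cap}, which both examples satisfy. As $\kappa\to\infty$, the new lower bound comes within $\gamma+o(1)$ nats (about $0.83$ bit) of it.
\item Under the same conditions, Theorem \ref{thm:two} determines $C_2(\kappa)$ up to $o(1)$ as $\kappa\to\infty$. It follows that the new codes asymptotically beat every two-phase code by at least $1-\gamma$ nats.
\end{enumerate}
We do not close the remaining gap of $\gamma$ nats.

\emph{Notation}: Rates are in nats unless bits are indicated, and boldface denotes vectors over the $n$ cells. We write $h$ for binary entropy, $\gamma=0.5772\ldots$ for Euler's constant, and $E_1(\lambda)=\int_\lambda^\infty e^{-u}u^{-1}du$. Alphabets are standard Borel, and all maps and kernels are measurable.

\section{Lower Bound on the Rewrite Capacity}\label{sec:lb}
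We first explain the source of the gain in a simple setting. The coding theorem behind this explanation is proved in the Appendix.

\subsection{Cells with uniform labels}\label{sub:labels}
Suppose that each write produces an independent label, uniform on $q$ values. Superposition coding fixes the wanted label in advance and spends $q$ writes on average to store $\ln q$ nats.

\emph{Two labels}: Let $q=2$. Write every cell once and read the array. By binning, one can now store $h(p)$ nats per cell while changing only a fraction $p\le1/2$ of the labels, as in write-efficient memories \cite{AZ89}. A change takes two writes on average. With $p=1/4$ this stores $0.81$ bit at cost $1.5$, whereas $\log_21.5\approx0.58$.

\emph{Deleting one label at a time}: For general $q$, each cell keeps a set $\mc A$ of allowed labels, which initially contains all of them. After the first write, perform the following round for $j=q-1,q-2,\ldots,1$.
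\begin{itemize}
\item The set $\mc A$ has $j+1$ elements and contains the present label. Delete one element $D_j$. It is the present label with probability $p_j$, and each of the others with probability $(1-p_j)/j$.
\item If the present label was deleted, rewrite until the label is in $\mc A$ again. This takes $q/j$ writes on average.
\end{itemize}
Given the past, $D_j$ has entropy $h(p_j)+(1-p_j)\ln j$. Given the final label, the sequence of deletions has at most $(q-1)!$ possible values. Lemma \ref{lem:bin} shows that, by choosing the deletions from random codebooks, one can store the total entropy of these choices minus the uncertainty left to the decoder. The resulting rate and cost are
\be R_q=\sum_{j=1}^{q-1}\big[h(p_j)-p_j\ln j\big],\qquad k_q=1+\sum_{j=1}^{q-1}\frac{qp_j}{j}. \label{eq:Rq}\ee

\emph{Choosing the probabilities}: For $\lambda>0$, put
\be z_j=\frac{e^{-\lambda q/j}}{j},\qquad p_j=\frac{z_j}{1+z_j}. \label{eq:pj}\ee
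Since $h(p_j)=\ln(1+z_j)-p_j\ln z_j$, we have
\[ R_q=\sum_j\ln(1+z_j)+\lambda(k_q-1). \]
Also $z_j\le1/(e\lambda q)$. Thus $\ln(1+z_j)$ and $p_j$ both equal $z_j(1+O(1/q))$, uniformly in $j$. As $q\to\infty$, Riemann sums give
\be
\begin{split}
\sum_j\ln(1+z_j)&\to\int_0^1\frac{e^{-\lambda/v}}{v}\,dv=E_1(\lambda),\\
k_q-1&\to\int_0^1\frac{e^{-\lambda/v}}{v^2}\,dv=\frac{e^{-\lambda}}{\lambda}.
\end{split}\label{eq:riem}
\ee
We therefore define $\Psi(1)=0$ and, for $k>1$,
\be \Psi(k)=E_1(\lambda)+e^{-\lambda},\quad\text{where } k=1+\frac{e^{-\lambda}}{\lambda}. \label{eq:psi}\ee
With this $\lambda$, we have $(k_q,R_q)\to(k,\Psi(k))$. For $k=1$ we take $p_j=0$.

Differentiating in $\lambda$ shows that $\Psi'(k)=\lambda$. Since $\lambda k=\lambda+e^{-\lambda}>1$, the difference $\Psi(k)-\ln k$ is strictly increasing. It tends to $0$ as $k\downarrow1$. Using $E_1(\lambda)=-\gamma-\ln\lambda+o(1)$ as $\lambda\downarrow0$, we obtain
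\be \Psi(k)-\ln k\ \uparrow\ 1-\gamma\qquad(k\to\infty). \label{eq:psilim}\ee
For $k=2,4,10$, the values of $\Psi$ are about $1.52$, $2.59$ and $3.93$ bits. Superposition gives $1$, $2$ and $3.32$ bits.

\subsection{Lower bound for general channels}
A \emph{rule} is a pair $r=(\mu,\alpha)$, where $\mu$ is a distribution on $\mc X$ and $\alpha:\mathbb R\to[0,1]$. In a \emph{pass} with this rule, the controller draws a stimulus from $\mu$, writes, and accepts the output $y$ with probability $\alpha(y)$. It repeats these steps until it accepts. Let $w(y|\mu,s)=\int w(y|x,s)\mu(dx)$. In state $s$, the mean number of writes in a pass is
\be t(r,s)=\Big(\int\alpha(y)w(y|\mu,s)\,dy\Big)^{-1}, \ee
and the accepted output has density $t(r,s)\alpha(y)w(y|\mu,s)$.

A \emph{design} consists of $l\ge0$ probing writes on a cell, a possibly randomized function $\hat S$ of their record, a kernel $P_{U|\hat S}$, and a rule $r(U,\hat S)$. Let $Y$ be the output of one pass with this rule, and let $T=t(r(U,\hat S),S)$.

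\begin{thm}\label{thm:lb}
Consider a channel with an output density and a design with $I(U;\hat S)<\infty$. Let $k=k(U,\hat S)\ge1$ take finitely many real values, and suppose that $l+\E[kT]\le\kappa$. Then
\be C(\kappa)\ge I(U;Y)-I(U;\hat S)+\E\Psi(k). \label{eq:new}\ee
If $k$ is a constant integer, then also
\be C_2(\kappa)\ge I(U;Y)-I(U;\hat S)+\ln k. \label{eq:new2}\ee
\end{thm}
\begin{IEEEproof} See the Appendix. \end{IEEEproof}

\emph{Remarks}:
\begin{enumerate}
\item Take the stimulus $f(U,\hat S)$, $\alpha\equiv1$ and $k=\kappa-l$. Then $T=1$, and \eqref{eq:new} is \eqref{eq:old} with $\Psi(\kappa-l)$ in place of $\ln\lfloor\kappa-l\rfloor$. This term is strictly larger whenever $\kappa-l>1$.
\item In \eqref{eq:new}, the mean number $k$ of passes may depend on the estimate, which the decoder does not know. The sizes of the allowed sets follow the same schedule in every cell, and only the probabilities $p_j$ vary. The proof of Theorem \ref{thm:cap} relies on this freedom.
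\end{enumerate}

\section{Upper Bounds and Large Write Cost}\label{sec:cap}
Suppose that $\mc X$ is a compact metric space and that, for each $s$, the map $x\mapsto w(\cdot|x,s)$ is continuous in $L^1$. Fix a dense sequence $x_1,x_2,\ldots$ in $\mc X$, and set
\be g_s(y)=\sup_j w(y|x_j,s),\qquad\Gamma(s)=\int g_s(y)\,dy. \ee
By continuity, $w(\cdot|x,s)\le g_s$ almost everywhere for each $x$. This is the state-by-state version of the envelope used for channels without state \cite{LMF10,LFMS13}. We call the channel \emph{regular} if it has these two properties and $\E\ln\Gamma(S)<\infty$.

\subsection{Unrestricted codes}
Let $\Phi(\kappa)=\kappa\ln\kappa-(\kappa-1)\ln(\kappa-1)$. This is the entropy of a geometric variable with mean $\kappa$, and $\Phi(\kappa)<\ln\kappa+1$.

\begin{thm}\label{thm:cap}
For a regular channel and every $\kappa\ge1$,
\be C(\kappa)\le\E\ln\Gamma(S)+\Phi(\kappa). \label{eq:ub}\ee
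As $\kappa\to\infty$,
\be C(\kappa)\ge\E\ln\Gamma(S)+\ln\kappa+1-\gamma-o(1). \label{eq:asym}\ee
\end{thm}
The proof is in Section \ref{sec:pfcap}. It shows that \eqref{eq:ub} holds even if the controller and the decoder both know the states.

\subsection{Two-phase codes}
Define
\be K=\sup\big\{I(U;Y)-I(U;S)-\ln\E T\big\}. \label{eq:K}\ee
The supremum is over kernels $P_{U|S}$ and rules $r(U,S)$ that use the true state, subject to $I(U;S)<\infty$ and $\E T<\infty$. As before, $Y$ is the output of one pass and $T=t(r(U,S),S)$.

\begin{thm}\label{thm:two}
For a regular channel, $K\le\E\ln\Gamma(S)$ and $C_2(\kappa)\le\ln\kappa+K$ for every $\kappa\ge1$. Moreover,
\[ \lim_{\kappa\to\infty}\big[C_2(\kappa)-\ln\kappa\big]=K. \]
\end{thm}
The proof is in Section \ref{sec:pftwo}. Comparing with \eqref{eq:asym} gives the following.

\begin{corr}
For every regular channel,
\[ \liminf_{\kappa\to\infty}\big[C(\kappa)-C_2(\kappa)\big]\ge1-\gamma. \]
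\end{corr}

\emph{Remark}: The bound \eqref{eq:old} can be arbitrarily far from optimal even among two-phase codes. Take no state and $\mc X=\{1,\ldots,N\}$. Let $w(\cdot|x)$ be the equal mixture of the uniform densities on $[x-1,x)$ and $[0,N)$. By convexity of mutual information in the channel, \eqref{eq:old} is at most $\ln\kappa+\frac12\ln N$. Taking $U=X$ uniform and accepting only outputs in $[X-1,X)$ gives $K\ge\ln(N/2)$.

\subsection{Uniform and Gaussian noise}
Translation is continuous in $L^1$, so both examples of \eqref{eq:add} are regular for any state distribution. The envelope consists of the two halves of the noise density, joined by a plateau as long as the input interval. Hence, for every $s$,
\[ \Gamma(s)=\frac{1+a}{a}\qquad\text{and}\qquad\Gamma(s)=1+\frac{2A}{\sqrt{2\pi\sigma^2}}, \]
respectively.

For uniform noise with $B<a$, the rate of \cite[Theorem 2]{VTLF} approaches $\ln(\frac{1+a}{a}\kappa)$. By Theorem \ref{thm:two}, no two-phase code exceeds this value. By Theorem \ref{thm:cap}, multi-round codes exceed it by $1-\gamma-o(1)$.

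The gain can appear at small cost. Take $l=0$, $\alpha\equiv1$, and $U=X$ uniform on the multiples of $a+B$ in $[0,1]$, which are the stimuli of \cite[Proposition 2]{VTLF}. Then $Y$ determines $U$, so Theorem \ref{thm:lb} gives
\[ C(\kappa)\ge\ln\Big\lfloor\frac{1+a+B}{a+B}\Big\rfloor+\Psi(\kappa)\qquad(\kappa\ge1). \]
The numerical example in \cite{VTLF} has $a=1/3$ and $B=1/6$. Since $\Psi(2)-\ln2>0.35>\ln(4/3)$, in that example
\[ C(\kappa)\ge\ln3+\Psi(\kappa)>\ln(4\kappa)\ge C_2(\kappa) \]
for every $\kappa\ge2$.

\section{Proof of Theorem \ref{thm:cap}}\label{sec:pfcap}
\subsection{Upper bound}
Let $Q_s$ have density $g_s/\Gamma(s)$, and let $Q_{\mbf s}=\prod_iQ_{s_i}$. Fix a message $m$, states $\mbf s$ with all $\Gamma(s_i)$ finite, and a vector $\mbf d$ of positive integers. We claim that, for every Borel set $F$,
\be \Pr(\boldsymbol\tau=\mbf d,\ \mbf Y\in F\mid m,\mbf s)\le Q_{\mbf s}(F)\prod_i\Gamma(s_i). \label{eq:com}\ee

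To see this, run the same controller on a modified array. Draw $\mbf Y'\sim Q_{\mbf s}$ in advance. The $d_i$th write on cell $i$ returns $Y'_i$, whatever the stimulus, and all other writes behave as usual. (Fixing samples in advance is familiar from the analysis of resampling algorithms \cite{MT10}.)

Condition on the controller's randomness. A run with $\boldsymbol\tau=\mbf d$ has $\sum_id_i$ writes, and the density of its outputs has one factor for each write. The two arrays differ in $n$ of these factors. For cell $i$, the original factor is almost everywhere at most $\Gamma(s_i)$ times the modified one. In the modified array, the event in \eqref{eq:com} implies $\mbf Y'\in F$, so its probability is at most $Q_{\mbf s}(F)$. This proves \eqref{eq:com}.

It follows that, given $(m,\mbf s,\boldsymbol\tau=\mbf d)$, the density of $\mbf Y$ relative to $Q_{\mbf s}$ is at most $\prod_i\Gamma(s_i)/\Pr(\boldsymbol\tau=\mbf d\mid m,\mbf s)$. Since $M$ and $\mbf S$ are independent,
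\begin{align*}
I(M;\mbf Y,\mbf S)&\le I(M,\boldsymbol\tau;\mbf Y\mid\mbf S)\\
&\le\E\,D(P_{\mbf Y|M,\mbf S,\boldsymbol\tau}\,\|\,Q_{\mbf S})\\
&\le n\,\E\ln\Gamma(S)+H(\boldsymbol\tau).
\end{align*}
The geometric law maximizes entropy on the positive integers for a given mean, and $\Phi$ is concave. Therefore $H(\boldsymbol\tau)\le n\Phi(\frac1n\sum_i\E\tau_i)$. As $\Phi$ is continuous and increasing, Fano's inequality gives \eqref{eq:ub}.

\subsection{Lower bound}
\emph{Finite approximation}: Let $\mc P_N$ be the partition of $\mathbb R$ into the dyadic intervals of length $2^{-N}$ in $[-N,N)$ and one remaining set. For $c\in\mc P_N$, put
\[ \pi(c|s)=\max_{j\le N}\int_cw(y|x_j,s)\,dy,\qquad\Gamma_N(s)=\sum_c\pi(c|s). \]
Then $1\le\Gamma_N\le\Gamma_{N+1}\le\Gamma$. The dyadic averages of a density, restricted to $[-N,N)$, converge to it in $L^1$. Hence $\lim_N\Gamma_N(s)\ge\int\max_{j\le J}w(y|x_j,s)\,dy$ for each $J$. Thus $\Gamma_N\uparrow\Gamma$, and
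\be \E\ln\Gamma_N(S)\uparrow\E\ln\Gamma(S). \label{eq:mono}\ee

\emph{The design}: Fix $N$, an integer $\nu$ and $\eta\in(0,1)$. Probe with each of $x_1,\ldots,x_N$ exactly $\nu$ times, so that $l=N\nu$. Let $\hat S$ be the table of empirical frequencies of the sets $c$ under these stimuli. Let $\hat\pi(c)$ be the largest of the $N$ frequencies of $c$, and let $\hat x(c)$ be a stimulus attaining it. Put $\hat\Gamma=\sum_c\hat\pi(c)$, which lies in $[1,N]$.

Choose $U=c$ with probability $\hat\pi(c)/\hat\Gamma$. Then
\be H(U|\hat S)+\E\ln\hat\pi(U)=\E\ln\hat\Gamma. \label{eq:cancel}\ee
When $U=c$, use the stimulus $\hat x(c)$, with $\alpha=1$ on $c$ and $\alpha=\eta$ elsewhere.

\emph{Analysis}: Let $\rho(c)=\int_cw(y|\hat x(c),S)\,dy$. When $U=c$, the mean length of a pass is
\[ T(c)=\frac1{\rho(c)+\eta(1-\rho(c))}\le\frac1\eta, \]
and the pass ends outside $c$ with probability at most $\eta T(c)$.

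As $\nu\to\infty$, both $\hat\pi(c)$ and $\rho(c)$ tend to $\pi(c|S)$ almost surely. So $\hat\pi(c)T(c)$ converges to a limit that is at most $1$. By bounded convergence,
\[ \limsup_\nu\E[\hat\pi(U)T]\le1,\qquad\limsup_\nu\Pr(Y\notin U)\le\eta|\mc P_N|, \]
and $\E\ln\hat\Gamma\to\E\ln\Gamma_N(S)$. Given $\epsilon>0$, we can therefore fix first $\eta$ and then $\nu$ so that
\begin{gather*}
H(U|Y)\le\epsilon,\qquad\E[\hat\pi(U)T]\le1+\epsilon,\\
\E\ln\hat\Gamma\ge\E\ln\Gamma_N(S)-\epsilon.
\end{gather*}
The first of these uses Fano's inequality.

For large $\kappa$, set
\[ b=\frac{\kappa-l-1/\eta}{1+\epsilon},\qquad k=1+b\,\hat\pi(U). \]
Then $k$ takes finitely many values and $l+\E[kT]\le\kappa$. Since $\hat\pi(U)\ge1/\nu$, \eqref{eq:psilim} gives
\[ \E\Psi(k)=\ln b+\E\ln\hat\pi(U)+1-\gamma+o(1) \]
as $\kappa\to\infty$. Now apply \eqref{eq:new}, write $I(U;Y)-I(U;\hat S)=H(U|\hat S)-H(U|Y)$, and use \eqref{eq:cancel}. This yields
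\[ \liminf_{\kappa\to\infty}[C(\kappa)-\ln\kappa]\ge\E\ln\Gamma_N(S)+1-\gamma-3\epsilon. \]
Letting $\epsilon\to0$ and using \eqref{eq:mono} proves \eqref{eq:asym}.

\section{Proof of Theorem \ref{thm:two}}\label{sec:pftwo}
\subsection{Upper bounds}
For any choice in \eqref{eq:K}, the density of $Y$ given $(U,S)$ is at most $Tg_S$ almost everywhere. Hence
\begin{align*}
I(U;Y)-I(U;S)&\le I(U;Y|S)\le\E\,D(P_{Y|U,S}\|Q_S)\\
&\le\E\ln\Gamma(S)+\ln\E T.
\end{align*}
This shows that $K\le\E\ln\Gamma(S)$.

Next consider a two-phase code of cost $\kappa_n$. We follow the converse of \cite{GP80}. Let $\bar Y_i$ be a finite quantization of $Y_i$, and put
\[ U_i=(M,\bar Y_1^{i-1},S_{i+1}^n),\qquad F_i=I(M,S_{i+1}^n;\bar Y_1^i). \]
Because $S_i$ is independent of $(M,S_{i+1}^n)$, the chain rule gives
\[ F_i-F_{i-1}=I(M,S_{i+1}^n;\bar Y_i\mid\bar Y_1^{i-1})-I(U_i;S_i), \]
with every term finite. Summing over $i$,
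\be I(M;\bar Y_1^n)\le\sum_i\big[I(U_i;Y_i)-I(U_i;S_i)\big]. \label{eq:gp}\ee

We now show that the law of $Y_i$ given $(U_i,S_i)=(u,s)$ is produced by a rule. For $G\subset\mc X$, let $\xi(G)$ be the conditional mean number of second-phase stimuli on cell $i$ that lie in $G$. Put $t=\xi(\mc X)$ and $\mu=\xi/t$.

Given the message, the states, the first phase and the assigned strategies, the second-phase runs of different cells are independent. So, even after conditioning on $(u,s)$, each second-phase write on cell $i$ with stimulus $x$ has output density $w(\cdot|x,s)$. The mean number of these outputs in a set $F$ is thus $t\int_Fw(y|\mu,s)\,dy$.

The final value $Y_i$ is one of these outputs, so it has a conditional density $p\le t\,w(\cdot|\mu,s)$. Take $\alpha=p/(t\,w(\cdot|\mu,s))$, with $0/0=0$. The rule $(\mu,\alpha)$ then has output density $p$ and mean length $t$.

Let $\iota$ be an independent uniform index, and set $U=(\iota,U_\iota)$, $S=S_\iota$ and $Y=Y_\iota$. This is an admissible choice in \eqref{eq:K}, with $\E T\le\kappa_n$. Since $S_\iota$ is independent of $\iota$, \eqref{eq:gp} gives $I(M;\bar Y_1^n)\le n(K+\ln\kappa_n)$. Refining the quantizer and applying Fano's inequality proves $C_2(\kappa)\le\ln\kappa+K$.

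\subsection{Lower bound}
Fix a choice in \eqref{eq:K}. Replacing $\alpha$ by $\max(\alpha,\eta)$ does not increase $T$, and the law of $(U,Y)$ converges in total variation to the original one as $\eta\downarrow0$. Mutual information is lower semicontinuous, so we may assume that $\alpha\ge\eta>0$.

\emph{Estimating the channel}: Regard the map $x\mapsto w(\cdot|x,s)$ as a point $\mathsf W_s$ in the separable Banach space of continuous maps from $\mc X$ to $L^1$, with the supremum norm. Probe along a fixed sequence of stimuli in which every $x_j$ occurs infinitely often. By the law of large numbers, the infinite record determines $\mathsf W_S$ almost surely. By martingale convergence, the conditional mean $\bar{\mathsf W}_l$ of $\mathsf W_S$ given the first $l$ outputs converges to $\mathsf W_S$ in mean.

Draw $\hat S$ from the posterior law of $S$ given those $l$ outputs. Then $(\bar{\mathsf W}_l,\hat S)$ and $(\bar{\mathsf W}_l,S)$ have the same law. Therefore $\Delta_l=\|\mathsf W_S-\mathsf W_{\hat S}\|$ satisfies
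\[ \E\Delta_l\le2\,\E\|\mathsf W_S-\bar{\mathsf W}_l\|\to0. \]

\emph{Coding}: Use the chosen kernel and rule with $\hat S$ in place of $S$, and call the resulting variables $U,Y_l,T_l$. The information $I(U;\hat S)$ equals the original $I(U;S)$.

The functions $\alpha w(\cdot|\mu,S)$ and $\alpha w(\cdot|\mu,\hat S)$ differ by at most $\Delta_l$ in $L^1$, and both have integral at least $\eta$. The corresponding mean pass lengths thus differ by at most $\Delta_l/\eta^2$, and the output densities by at most $2\Delta_l/\eta$ in $L^1$. Consequently $\E T_l\to\E T$, and the law of $(U,Y_l)$ converges in total variation to that of the original $(U,Y)$.

For fixed $l$, apply \eqref{eq:new2} with $k=\lfloor(\kappa-l)/\E T_l\rfloor$ to get
\[ \liminf_{\kappa\to\infty}[C_2(\kappa)-\ln\kappa]\ge I(U;Y_l)-I(U;\hat S)-\ln\E T_l. \]
Let $l\to\infty$, use lower semicontinuity again, and take the supremum in \eqref{eq:K}. The theorem follows.

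\section{Conclusion}
A controller that consults the whole array between rewrites can store more than one that programs the cells separately, with or without a hidden state. For regular channels, we have shown that the limit points of $C(\kappa)-\ln\kappa-\E\ln\Gamma(S)$ as $\kappa\to\infty$ lie in $[1-\gamma,1]$. For two-phase codes, the corresponding difference is never positive.

The exact constant remains open, even for a cell whose writes are independent uniform samples. Our codes also use random codebooks and arbitrarily accurate reads. Efficient constructions for small $q$, and versions that tolerate read noise, would be needed in practice.

\appendix
We first prove a multi-round form of Gelfand--Pinsker binning. Codewords are selected by rejection sampling from a random list, an idea from channel simulation \cite{HJMR}.

A \emph{protocol} is a randomized procedure for one cell that makes $\tau\ge1$ writes. A fixed number of its random choices are \emph{marked}. Call them $V_1,\ldots,V_J$, in the order in which they are made, with values in finite sets $\mc V_j$. The choice $V_j$ has a prescribed law $P_j(\cdot|O_j)$, where $O_j$ is everything observed or drawn before it.

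\begin{lem}\label{lem:bin}
Suppose that $\tau$ is bounded, and let $Z$ be a finite-valued function of the final content. Then every rate below
\be R^*=\sum_{j=1}^JH(V_j|O_j)-H(V_1^J|Z) \label{eq:Rstar}\ee
is achievable at cost $\E\tau$. If $J=1$ and a write always follows $V_1$, the codes are two-phase.
\end{lem}
\begin{IEEEproof}
Put $h_j=H(V_j|O_j)$ and $h_*=H(V_1^J|Z)$, and fix $\epsilon>0$. Independently for each message and each $j$, draw a list of $\lceil|\mc V_j|^ne^{-n(h_j-2\epsilon)}\rceil$ independent uniform words from $\mc V_j^n$.

\emph{Encoding}: Run the protocol on all cells, pausing each cell at the $j$th marked choice until all have reached it. Let
\[ p(\mbf v)=\prod_iP_j(v_i|O_{j,i}),\qquad G=\{\mbf v:p(\mbf v)\le e^{-n(h_j-\epsilon)}\}, \]
and let $\beta=p(G)$. Choose the vector $\mbf V_j$ as follows.
\begin{itemize}
\item With probability $1-\beta$, draw it privately from $p(\cdot|G^c)$.
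\item Otherwise scan the $j$th list of the message. Accept a word $\mbf v$ with probability $e^{n(h_j-\epsilon)}p(\mbf v)\mathbf 1_G(\mbf v)$, and take the first accepted word. If there is none, draw privately from $p(\cdot|G)$.
\end{itemize}
The $j$th list is independent of the states and of the run so far. Averaged over the list, an accepted word has law $p(\cdot|G)$, so $\mbf V_j$ has conditional law exactly $p$. Thus, averaged over all lists, the cells are i.i.d.\ copies of the protocol.

A scan finds no word with probability at most $\exp(-\beta e^{n\epsilon})$. The probability that $\mbf V_j$ is not taken from its list is therefore at most
\[ \E\big[1-\beta+\beta\exp(-\beta e^{n\epsilon})\big]\le1-\E\beta+e^{-n\epsilon}. \]
This tends to zero, because $\E\beta\to1$ by the law of large numbers.

\emph{Decoding}: Let $\mc D$ be the set of tuples $(\mbf v_1,\ldots,\mbf v_J)$ with
\[ \prod_iP_{V_1^J|Z}(v_{1,i},\ldots,v_{J,i}|Z_i)\ge e^{-n(h_*+\epsilon)}. \]
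It has at most $e^{n(h_*+\epsilon)}$ elements, and it contains the true tuple with probability tending to one. The decoder looks for the unique message that has a tuple in $\mc D$ formed from one word of each of its lists.

The lists of a wrong message are independent of $\mbf Z$. By the union bound, they contain such a tuple with probability at most $2^Je^{-n(R^*-(2J+1)\epsilon)}$. So the error probability vanishes if $R<R^*-(2J+1)\epsilon$.

The probability that $\frac1n\sum_i\tau_i>\E\tau+n^{-1/3}$ also vanishes. Fix lists for which both probabilities tend to zero. Since $\tau$ is bounded, the cost is at most $\E\tau+o(1)$. The last assertion follows from the description of the encoder.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:lb}}: Fix finite quantizers $[U]$ and $[Y]$, an integer $q\ge2$, and $\delta>0$. As in \cite{VTLF}, label short intervals periodically:
\[ \lab(y)=\lfloor y/\delta\rfloor\bmod q. \]
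Consider the following protocol.
\begin{enumerate}
\item Probe and form $\hat S$. Draw $[U]$ given $\hat S$ as a marked choice, and then draw $U$ privately given $([U],\hat S)$.
\item Make one pass with the rule $r(U,\hat S)$.
\item Carry out the deletion rounds of Section \ref{sub:labels}, with passes in place of single writes. Use the $p_j$ that \eqref{eq:pj} and \eqref{eq:psi} assign to $k(U,\hat S)$, with $p_j=0$ if $k=1$. Every deletion $D_j$ is marked.
\end{enumerate}
Let $Y^*$ be the final content, and let $Z=([Y^*],\lab(Y^*))$. The sum in \eqref{eq:Rstar} equals
\be H([U]\mid\hat S)+\E\sum_{j=1}^{q-1}\big[h(p_j)+(1-p_j)\ln j\big]. \label{eq:sumH}\ee

\emph{Ideal labels}: Suppose first that each write instead carries a uniform label independent of everything else. Given $(S,\hat S,U)$, the number of passes depends only on the labels and deletions. It is independent of the lengths and output values of the passes, and its mean is $k_q$. Hence the cost is $l+\E[k_qT]$, and $(U,Y^*)$ has the law of $(U,Y)$.

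The final label is the one that was never deleted. Therefore
\[ H([U],D_1^{q-1}\mid Z)\le H([U]\mid[Y])+\ln\big((q-1)!\big). \]
Subtracting this from \eqref{eq:sumH} and using \eqref{eq:Rq}, we find that
\be R^*\ge I([U];[Y])-I([U];\hat S)+\E R_q. \label{eq:ideal}\ee

\emph{Bounding the number of writes}: Stop all writing on a cell after $L>l$ writes. Continue the deletions, using the smallest element of $\mc A$ as the present label whenever the actual label is outside $\mc A$. This leaves \eqref{eq:sumH} unchanged and does not increase the cost. With ideal labels, it alters the run with probability tending to zero as $L\to\infty$. The marked choices and $Z$ have fixed finite alphabets, so $R^*$ converges to its value without the cap.

\emph{Actual labels}: For every $\varphi\in L^1(\mathbb R)$ and every label $v$,
\be \lim_{\delta\to0}\int\varphi(y)\mathbf 1\{\lab(y)=v\}\,dy=\frac1q\int\varphi(y)\,dy. \label{eq:equi}\ee
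This is immediate for indicators of bounded intervals, and it follows in general by approximation in $L^1$.

Given $(S,\hat S,U)$, the writes after probing form an i.i.d.\ sequence. The protocol and $Z$ depend on each write only through whether it was accepted, its quantized value, and its label. Apply \eqref{eq:equi} to $\alpha w(\cdot|\mu,S)$ and $(1-\alpha)w(\cdot|\mu,S)$, restricted to each set of the quantizer. It follows that the conditional law of this triple converges to the ideal one.

For fixed $L$, bounded convergence now shows that the joint law of $([U],D_1^{q-1},Z,\tau)$ converges to the ideal one as $\delta\to0$. This law lives on a finite set, and \eqref{eq:sumH} does not depend on $\delta$. So $R^*$ and the cost converge as well.

\emph{Limits}: Apply Lemma \ref{lem:bin} to the capped protocol with actual labels. Let $\delta\to0$ and then $L\to\infty$. By closedness, the right side of \eqref{eq:ideal} is a lower bound on capacity at cost $l+\E[k_qT]$.

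Now let $q\to\infty$. Since $k$ takes finitely many values and $\E T<\infty$, \eqref{eq:riem} gives $\E R_q\to\E\Psi(k)$ and $\E[k_qT]\to\E[kT]$. Finally, $I([U];\hat S)\le I(U;\hat S)$, and the supremum of $I([U];[Y])$ over finite quantizers is $I(U;Y)$. This proves \eqref{eq:new}.

For \eqref{eq:new2}, take $q=k$ and use the single marked choice $([U],V')$, where $V'$ is an independent uniform label. After drawing $U$, make passes until the label equals $V'$. With ideal labels the cost is $l+k\,\E T$, and
\[ R^*\ge H([U]\mid\hat S)+\ln k-H([U]\mid[Y]). \]
The same limits in $\delta$, $L$ and the quantizers apply, and Lemma \ref{lem:bin} gives two-phase codes. \hfill$\blacksquare$

\end{document}
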